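# Alternation-Limited Tree-Structured Partitions: Exact Exponents for the Approximation of Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Histogram-based estimates of $I(X;Y)$ use cells of the form $A\times B$, produced by splits that act on $X$ alone or on $Y$ alone. This work studies how the information lost by a tree with $k$ leaves depends on its number $t$ of stages, a stage being a run of splits on the same vector. For an explicit analytic density on $[0,1]^r\times[0,1]^r$, with $r\ge2$, and every fixed $t\ge2$, the least loss is shown to have exact order $k^{-2/\kappa_t(r)}$. Here $\kappa_t(r)$ is the value of a linear program and lies within $2$ of $2(r/2)^{2^{2-t}}$. The lower bound allows arbitrary Borel splits, and halfspace splits attain it. Axis-parallel cells achieve only $k^{-1/r}$ on this density. For every density that is smooth near one point, where neither vector acts through a scalar statistic to first order, the loss is at least of order $k^{-2s/(2s+1)}$ with $s=\lfloor t/2\rfloor$, and this exponent is sharp. Finally, for the explicit density, order $\log k/\log\log k$ stages are necessary and sufficient to reach the loss $1/k$ up to logarithmic factors.

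**Index Terms**

Mutual information, tree-structured partitions, approximation error, lower bounds, oracle inequalities, high-resolution quantization, rounds of interaction.

## I. Introduction

Consider random vectors $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ whose joint law $P$ has a density. Write $Q=P_X\times P_Y$ and $\ell=dP/dQ$. Their mutual information (MI), assumed finite, is

$$I(X;Y)=\int \ell\log \ell\,dQ .$$

A finite partition $\pi$ of $\mathbb R^{p+q}$ retains the information $I(\pi)$ and incurs the *loss* $\Delta(\pi)$, given by

$$I(\pi)=\sum_{D\in\pi}P(D)\log\frac{P(D)}{Q(D)},\qquad \Delta(\pi)=I(X;Y)-I(\pi). \tag{1}$$

Histogram-based estimates replace $P$ and $Q$ in (1) by empirical measures. They use *product bins* $D=A\times B$, so that $Q(D)$ can be estimated from two marginal frequencies.

Darbellay and Vajda [1] proposed building such partitions adaptively. Silva and Narayanan proved strong consistency for statistically equivalent blocks and for median-split trees [2]. In [3] they pruned the median-split tree by complexity regularization and obtained an oracle bound, which balances $\Delta(\pi)$ against a penalty on the number of cells. Gonzalez *et al.* [4] applied that construction to independence testing. The approximation term is shown to vanish in [3], but no rate is given. That rate limits what any better growing rule could gain in the oracle bound.

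High-resolution theory describes the loss of fine quantizers in detection problems [5], [6]. In regression, the limitations of axis-parallel trees and the advantages of oblique ones have been quantified in [7] and [8]. The product-bin condition raises a further question, which is the subject of this work.

### A. Partitions with a Limited Number of Alternations

The statistically equivalent blocks of [2] finish cutting $X$ before they cut $Y$, so they have two stages. The tree of [3] cycles through the coordinates and returns to each vector many times. We ask what these returns are worth when the splits may have any shape.

A tree of one-sided splits is a two-party communication protocol, and its stages are the messages [9]. Round hierarchies are known for discrete problems such as pointer chasing [10]. The benefit of interaction has also been studied for block coding [11], for the information cost of the AND function [12], and for testing against independence [13]. For minimax estimation of a Gaussian correlation, one message is asymptotically optimal [14]. These works do not treat the high-resolution quantization of a single pair with a fixed smooth density.

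The closest results concern real-valued inputs. Abelson [15] bounded the number of smooth real messages needed to compute a function exactly. In that model, Luo and Tsitsiklis [16] proved that finding a root of the sum of two polynomials takes a number of messages proportional to the degree. In contrast, interleaved bisection approximately minimizes the sum of two convex functions of one variable with $O(\log(1/\epsilon))$ bits [17]. Our test densities are built on the root problem of [16]. To obtain a loss exponent we need the exact coefficient of $\log(1/\epsilon)$ for each number of messages, with no regularity imposed on the messages. To our knowledge this coefficient has not been determined before.

Theorem 1 gives a lower bound for staged partitions. Theorem 2 matches it, up to constants, for an analytic law $P_r$ with $p=q=r\geq 2$. Writing the least loss with $k$ cells as $k^{-2/\kappa}$, the results for $P_r$ are as follows.

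| Class of partitions | Effective dimension $\kappa$ |
|---|---|
| product partitions, or partitions into axis-parallel boxes | $2r$ |
| two stages | $r+1$ |
| three stages | $\sqrt{2r}+O(1)$ |
| $t$ stages, $t$ fixed | $2(r/2)^{2^{2-t}}+O(1)$ |
| any number of stages | $2$, up to logarithmic factors |

Thus each additional stage roughly takes the square root of the effective dimension. Theorem 3 gives a sharp lower bound for all densities that satisfy a local smoothness and nondegeneracy condition. Theorem 4 finds the number of stages needed for the last row of the table.

Sections II and III introduce staged partitions, the exponent and the test densities. Sections IV to VII prove the four theorems, and Section VIII applies them to the oracle bound of [3]. Two shorter proofs are placed in the appendices.

## II. Staged Partitions and Their Loss

An *$x$-stage* replaces every cell $A\times B$ of a partition by cells $A_1\times B,\dots,A_m\times B$. Here $\{A_l\}$ is a finite Borel partition of $A$, which may depend on the cell and may be trivial. A *$y$-stage* is defined symmetrically. A *$t$-stage partition* is obtained from $\{\mathbb R^{p+q}\}$ by $t$ stages of alternating type, starting with either type. We set

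$$\Delta_t(k)=\inf\{\Delta(\pi):\ \pi \text{ is a } t\text{-stage partition},\ |\pi|\le k\}.$$

A binary tree of one-sided splits gives a $t$-stage partition if every path from the root changes side at most $t-1$ times. If each split is by a halfspace in $x$ or in $y$, we call it a *halfspace tree*. Halfspace trees belong to the general family of [3, Sec. II]. A *product partition* consists of all products of cells from one Borel partition of $\mathbb R^p$ and one of $\mathbb R^q$.

Let $\bar\ell$ equal $P(D)/Q(D)$ on each cell $D$ with $Q(D)>0$. Then

$$\Delta(\pi)=\int[\ell\log(\ell/\bar\ell)-\ell+\bar\ell]\,dQ .$$

Applying $\log w\le w-1$ with $w=(\bar\ell/\ell)^{1/2}$ and with $w=\ell/\bar\ell$ gives

$$\int\big(\sqrt\ell-\sqrt{\bar\ell}\big)^2dQ\ \le\ \Delta(\pi)\ \le\ \int\frac{(\ell-\bar\ell)^2}{\bar\ell}\,dQ. \tag{2}$$

Logarithms are natural and $h$ denotes differential entropy. For a Euclidean set, $|A|$ is its Lebesgue measure. The symbol $\asymp$ means equality up to constant factors, and the positive constants $c,C$ may change from line to line.

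## III. The Exponent and the Test Densities

### A. Precision Schedules

Fix integers $r,t\ge2$. For a nonnegative sequence $\theta=(\theta_0,\dots,\theta_t)$, define

$$K(\theta)=\sum_{j=0}^{r-1}\Big[\max_{i\ \rm odd}(\theta_i-j\theta_{i-1})_+ +\max_{i\ \rm even}(\theta_i-j\theta_{i-1})_+\Big], \tag{3}$$

where $1\le i\le t$. Let

$$\kappa_t(r)=\min\{K(\theta):\ 0=\theta_0\le\theta_1\le\dots\le\theta_{t-1}=\theta_t=1\}. \tag{4}$$

This becomes a linear program when one variable is introduced for each maximum.

In the construction of Section V, stage $i$ describes a polynomial to accuracy $\epsilon^{\theta_i}$ on a window of length $\epsilon^{\theta_{i-1}}$. This requires its $j$th Taylor coefficient to accuracy $\epsilon^{\theta_i-j\theta_{i-1}}$. In (3), each coefficient is paid for once, at the finest accuracy ever required of it.

**PROPOSITION 1:** We have $\kappa_2(r)=r+1$. For all $r,t\ge2$, with $s=\lfloor t/2\rfloor$,

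$$2+\frac1s\le\kappa_t(r)\le2+\frac{r-1}{s}, \tag{5}$$

$$-1\le\kappa_t(r)-2\,(r/2)^{2^{2-t}}\le2. \tag{6}$$

In particular, $\kappa_t(2)=2+1/s$. (See Appendix I for the proof.)

### B. The Densities

For $x=(x_0,\dots,x_{r-1})\in[0,1]^r$, put

$$f_x(\zeta)=4\pi x_0+\frac1{2r^2}\sum_{j=1}^{r-1}x_j\zeta^j .$$

For $x,y\in[0,1]^r$, put $R_{x,y}(\tau)=\tau-f_x(\sin\tau)-f_y(\sin\tau)$. Since $|f_x'|\le1/4$ on $[-1,1]$,

$$1/2\le R_{x,y}'\le3/2. \tag{7}$$

Hence $R_{x,y}$ has a unique zero $z=z(x,y)$, which is analytic in $(x,y)$. For $r=2$, the equation for $z$ is Kepler's equation. Let $P_r$ be the law with density

$$\ell(x,y)=1+\tfrac12\cos\big(z(x,y)/2\big),\qquad (x,y)\in[0,1]^{2r}. \tag{8}$$

Adding $1/2$ to $x_0$ or to $y_0$ adds $2\pi$ to $z$ and reverses the sign of the cosine. Therefore (8) is a probability density with uniform marginals, and it equals $dP_r/dQ$.

## IV. A Lower Bound for Staged Partitions

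*Definition 1:* Let $\mathcal U,\mathcal V\subset\mathbb R^r$ be compact boxes with nonempty interiors. A $C^1$ function $g$ on $\mathcal U\times\mathcal V$ is *interpolating*, with constant $c_0>0$, if the following conditions hold, and also hold with $x$ and $y$ exchanged.

1. The derivative of $g$ in the first coordinate of $x$ has absolute value at least $c_0$.
2. For all $y^0,\dots,y^{r-1}\in\mathcal V$, the map $\Psi(x)=(g(x,y^j))_{0\le j<r}$ is one-to-one on the set where its components are distinct, and

$$|\det D\Psi(x)|\ge c_0\prod_{l<j}|\Psi_j(x)-\Psi_l(x)|. \tag{9}$$

**THEOREM 1:** Let $g$ be interpolating on $\mathcal U\times\mathcal V$. For every $t\ge2$, every $t$-stage partition with at most $k$ cells, and every function $\bar g$ that is constant on its cells,

$$\int_{\mathcal U\times\mathcal V}(g-\bar g)^2\,dx\,dy\ \ge\ c\,k^{-2/\kappa_t(r)}. \tag{10}$$

The constant $c>0$ depends only on $r$, the boxes, $c_0$ and an upper bound on $|g|$.

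No regularity is required of the cells, and $c$ does not depend on $t$. The proof evaluates $g$ at several copies of $Y$ and changes variables. It is an entropy version of the Vandermonde arguments used for averages along curves [18]. The additional step is to draw the copies from *different ancestors* of a leaf, which makes the bound sensitive to the order of the splits.

### A. Proof of Theorem 1

We use the one-dimensional logarithmic Hardy–Littlewood–Sobolev inequality.

**LEMMA 1:** (Carlen and Loss [19]; Beckner [20]) If $S$ and $S'$ are independent real random variables with the same bounded, compactly supported density, then

$$\mathbb E\log|S-S'|\ge h(S)-\log(2\pi).$$

In this subsection, $X$ and $Y$ are independent and uniform on $\mathcal U$ and $\mathcal V$, and $G=g(X,Y)$. Intersect all cells with $\mathcal U\times\mathcal V$ and discard the null ones. Let $W_i$ be the cell that contains $(X,Y)$ after stage $i$, with $W_0$ the whole box. Given $W_i$, the vectors $X$ and $Y$ are independent and uniform on its two sides. Consequently,

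$$\log k\ge H(W_t)=I(X;W_t)+I(Y;W_t). \tag{11}$$

Define

$$\alpha_i=I(G;W_i\mid Y),\qquad \beta_i=I(G;W_i\mid X).$$

Both sequences start at zero and are nondecreasing.

By condition 1, the conditional densities of $G$ given $X$, or given $Y$, are bounded. Thus $|h(G|X)|$ and $|h(G|Y)|$ are bounded in terms of the parameters listed in the theorem. Conditioning also on a cell of positive measure leaves these densities bounded, so the corresponding entropies are finite.

**LEMMA 2:** For any $i(0),\dots,i(r-1)\in\{0,\dots,t\}$,

$$I(X;W_t)\ge\sum_{j=0}^{r-1}\big(\alpha_{i(j)}-j\beta_{i(j)}\big)-C. \tag{12}$$

The same bound holds for $I(Y;W_t)$ with $\alpha$ and $\beta$ exchanged.

*Proof:* Given $(X,Y)$, draw $Y^0,\dots,Y^{r-1}$ independently, with $Y^j$ uniform on the $y$-side of $W_{i(j)}$. Set $G^j=g(X,Y^j)$, and denote the two tuples by $\mathbf Y$ and $\mathbf G$. The triple $(X,Y^j,W_{i(j)})$ has the law of $(X,Y,W_{i(j)})$. Moreover, $\mathbf Y$ is independent of $X$ given $W_t$, because $W_t$ determines its ancestors.

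Take $l<j$ and let $i=\min\{i(l),i(j)\}$. Given $(X,W_i)$, both $Y^l$ and $Y^j$ are uniform on the $y$-side of $W_i$, by the equality of laws just noted. They are also conditionally independent, since the copy drawn at level $i$ keeps this uniform law when the other copy is given. Lemma 1, applied conditionally, yields

$$\mathbb E\log|G^j-G^l|\ge h(G\mid X,W_i)-\log(2\pi)\ge-\beta_{i(j)}-C. \tag{13}$$

In particular, the $G^j$ are almost surely distinct.

By condition 2, we may therefore change variables from $X$ to $\mathbf G$, conditionally on $(W_t,\mathbf Y)$. From (9) and (13),

$$h(\mathbf G\mid W_t,\mathbf Y)=h(X\mid W_t)+\mathbb E\log|\det D\Psi(X)|\ge h(X\mid W_t)-\sum_j j\beta_{i(j)}-C .$$

Subadditivity and removal of conditioning give

$$h(\mathbf G\mid W_t,\mathbf Y)\le\sum_j h(G^j\mid Y^j,W_{i(j)})=r\,h(G\mid Y)-\sum_j\alpha_{i(j)} .$$

Since $I(X;W_t)=\log|\mathcal U|-h(X|W_t)$, these two bounds prove (12). □

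*Proof of Theorem 1:* Let $\sigma^2=\mathbb E(G-\bar g(X,Y))^2$. The Gaussian maximum-entropy bound shows that $h(G|Y,W_t)$ and $h(G|X,W_t)$ are at most $\frac12\log(2\pi e\sigma^2)$. Hence

$$\min\{\alpha_t,\beta_t\}\ge L:=\log(1/\sigma)-C. \tag{14}$$

If $L\le0$, then (10) is immediate, so assume $L>0$.

At an $x$-stage, $W_i$ is a function of $(X,W_{i-1})$, and therefore $\beta_i=\beta_{i-1}$. At a $y$-stage, similarly, $\alpha_i=\alpha_{i-1}$. Let $\lambda_0=0$, and let $\lambda_i$ be $\alpha_i$ at an $x$-stage and $\beta_i$ at a $y$-stage. The other member of the pair $(\alpha_i,\beta_i)$ is then $\lambda_{i-1}$. In particular, $\lambda_{t-1},\lambda_t\ge L$.

In (12), choose each $i(j)$ to be the best index among $0$ and the $x$-stages. Do the same for $Y$ with the $y$-stages. With (11), we obtain

$$\log k\ge K(\lambda)-C .$$

It remains to compare $K(\lambda)$ with $\kappa_t(r)$. Put $\mu_i=\min\{L,\max_{l\le i}\lambda_l\}$, so that $\mu/L$ is feasible in (4). The $j=0$ term of $K(\mu)$ is $2L$, which is at most that of $K(\lambda)$.

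Suppose $j\ge1$ and $\mu_i-j\mu_{i-1}>0$. Then $\mu_i>\mu_{i-1}$, which forces $\mu_i\le\lambda_i$ and $\mu_{i-1}\ge\lambda_{i-1}$. So every term of $K(\mu)$ is at most the corresponding term of $K(\lambda)$, and

$$K(\lambda)\ge K(\mu)\ge L\,\kappa_t(r).$$

Thus $\log k\ge L\kappa_t(r)-C$. As $\kappa_t(r)\ge2$, this gives $\sigma\ge c\,k^{-1/\kappa_t(r)}$ with $c$ independent of $t$. □

## V. The Exact Exponent

**THEOREM 2:** Let $P=P_r$ with $r\ge2$. For all $t\ge2$ and $k\ge1$,

$$c_r\,k^{-2/\kappa_t(r)}\le\Delta_t(k)\le C_{r,t}\,k^{-2/\kappa_t(r)}. \tag{15}$$

The upper bound is attained by a halfspace tree.

For $r=2$, the loss has order $k^{-2/3}$ with two or three stages, $k^{-4/5}$ with four or five, and $k^{-6/7}$ with six or seven. For any fixed $t$ and all large $r$, (6) shows that one more stage strictly improves the exponent. These gains are not available to axis-parallel trees, however often they alternate.

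**COROLLARY 1:** For $P_r$, the least loss over partitions into at most $k$ axis-parallel boxes has order $k^{-1/r}$. The same holds for product partitions with at most $k$ cells. (See Appendix II for the proof.)

### A. Proof of Theorem 2

*Lower bound.* Let $g=\sqrt\ell$. Take a small box around an interior point with $x_0=y_0=1/8$, where $z=\pi$. Near $\pi$, both $\sin z$ and $g$ are functions of $z$ with nonzero derivative. Implicit differentiation gives

$$\frac{\partial z}{\partial x_j}=\frac{\omega_j\sin^j z}{R'_{x,y}(z)},\qquad \omega_0=4\pi,\quad \omega_j=\frac1{2r^2}\ \ (j\ge1). \tag{16}$$

This proves condition 1 of Definition 1.

Put $z^j=z(x,y^j)$. By (16), $\det D\Psi$ is the Vandermonde determinant of the numbers $\sin z^j$, multiplied by factors bounded away from zero. This proves (9). The value $\Psi(x)$ determines the $z^j$, and hence the values

$$f_x(\sin z^j)=z^j-f_{y^j}(\sin z^j).$$

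If the $r$ nodes $\sin z^j$ are distinct, these values determine $f_x$ and so $x$. By symmetry, $g$ is interpolating. Theorem 1 and (2) give the lower bound.

*Upper bound.* Let $\theta$ attain (4), let $0<\epsilon\le1$, and put $\delta_i=\epsilon^{\theta_i}$. For $0\le j<r$, set $e_{-1,j}=e_{0,j}=0$ and

$$e_{i,j}=\max\{(\theta_l-j\theta_{l-1})_+:\ 1\le l\le i,\ l\equiv i \bmod 2\},\qquad 1\le i\le t .$$

Because $\theta$ is nondecreasing, for $i\ge1$ and $j\le l<r$ we have

$$e_{i,0}=\theta_i,\qquad \epsilon^{e_{i,j}}\delta_{i-1}^{\,j}\le\delta_i,\qquad \epsilon^{e_{i,l}}\delta_{i-1}^{\,l-j}\le\epsilon^{e_{i,j}}. \tag{17}$$

We identify cells with their intersections with $[0,1]^{2r}$, and we omit any cut that does not divide that intersection. To *quantize* a function with step $\delta$ means to cut at its level sets with values in $\delta\mathbb Z$. Implied constants depend on $r$ and $t$.

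After stage $i$, each cell will carry a number $z_i$, with $\zeta_i=\sin z_i$, such that:

- **(a)** $|z(x,y)-z_i|=O(\delta_{i-1})$ throughout the cell;
- **(b)** for the vector cut at stage $i$, the $j$th Taylor coefficient of its polynomial at $\zeta_i$ varies over the cell by at most $\epsilon^{e_{i,j}}$, for every $j$.

We also show that stage $i$ divides each cell into at most

$$O\Big(\prod_{j=0}^{r-1}\epsilon^{\,e_{i-2,j}-e_{i,j}}\Big) \tag{18}$$

pieces.

At stage 1, take $z_1=0$ and quantize every coefficient of $f_x$ with step $\delta_1$. Since $z$ is bounded, $\delta_0=1$ and $e_{1,j}=\theta_1$, all three claims hold.

Let $i\ge2$. By symmetry, suppose that stage $i$ cuts $x$ in a cell $A\times B$, and fix $\bar y\in B$. Properties (a) and (b) for stage $i-1$, together with (17), give

$$|f_y(\sin z)-f_{\bar y}(\sin z)|=O(\delta_{i-1})\quad\text{at } z=z(x,y),\quad (x,y)\in A\times B .$$

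By (7), it follows that $|z(x,y)-z(x,\bar y)|=O(\delta_{i-1})$.

First quantize $x\mapsto z(x,\bar y)$ with step $\delta_{i-1}$. These are halfspace cuts, since

$$z(x,\bar y)\ge\tau\iff f_x(\sin\tau)\ge\tau-f_{\bar y}(\sin\tau).$$

By (a) for stage $i-1$, they create $O(\delta_{i-2}/\delta_{i-1})$ pieces. On each piece, let $z_i$ be one of the values taken by $z(x,\bar y)$. Then (a) holds for stage $i$. Also $R_{x,\bar y}(z_i)=O(\delta_{i-1})$, so $f_x(\zeta_i)$ varies by $O(\delta_{i-1})$ on the piece.

For $j\ge1$, the $j$th Taylor coefficient of $f_x$ at $\zeta_i$ varies by $O(\epsilon^{e_{i-2,j}})$. This is trivial when $i=2$. When $i\ge3$, property (a) gives $|\zeta_i-\zeta_{i-2}|=O(\delta_{i-3})$. Re-expanding about $\zeta_i$ and using (b) for stage $i-2$, the variation is

$$O\Big(\sum_{l\ge j}\epsilon^{e_{i-2,l}}\delta_{i-3}^{\,l-j}\Big)=O(\epsilon^{e_{i-2,j}}),$$

by (17).

Now quantize, for every $j$, the $j$th Taylor coefficient at $\zeta_i$ with step $\epsilon^{e_{i,j}}$. The coefficients are linear in $x$, so these are again halfspace cuts, and (b) follows. The coefficient $j=0$ contributes a factor $O(\delta_{i-1}/\delta_i)$ to the number of pieces. Combined with the first quantization this is $O(\delta_{i-2}/\delta_i)$, which proves (18).

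The product of (18) over $i$ telescopes. The number of leaves is therefore

$$O\big(\epsilon^{-\sum_j(e_{t-1,j}+e_{t,j})}\big)=O(\epsilon^{-\kappa_t(r)}).$$

Since $\delta_{t-1}=\epsilon$, property (a) shows that $\ell$ varies by $O(\epsilon)$ on each leaf. As $\ell\ge1/2$, (2) gives a loss of $O(\epsilon^2)$. For large $k$, take $\epsilon$ to be a suitable constant multiple of $k^{-1/\kappa_t(r)}$. The trivial partition covers the remaining values of $k$. □

## VI. General Smooth Densities

Suppose that $\ell(x,y)=\Gamma(S(x),y)$ for a bounded scalar statistic $S$. Assume that $\Gamma$ is bounded, bounded away from zero, and uniformly Lipschitz in its first argument. Quantize $S(x)$ to a value $\hat S$ with step $\epsilon$, and then quantize $\Gamma(\hat S,y)$ with step $\epsilon$. By (2), this gives $\Delta_2(k)=O(1/k)$.

In a smooth example of this kind, the direction of $\nabla_x\ell$ does not move with $y$. The next result applies as soon as both gradient directions move at one point.

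**THEOREM 3:** Let $p,q\ge2$. Suppose that, near some point, $\ell$ is positive and $C^2$ and both marginal densities are bounded away from zero. Suppose also that at this point:

- $\nabla_x\ell\ne0$, and $\nabla_x\ell/\|\nabla_x\ell\|$ has a nonzero derivative with respect to $y$;
- $\nabla_y\ell\ne0$, and $\nabla_y\ell/\|\nabla_y\ell\|$ has a nonzero derivative with respect to $x$.

Then there is $c>0$, depending only on $P$, such that for all $t\ge2$ and $k\ge1$,

$$\Delta_t(k)\ge c\,k^{-2s/(2s+1)},\qquad s=\lfloor t/2\rfloor. \tag{19}$$

By (16), every $P_r$ satisfies these hypotheses at an interior point with $z=\pi$. Theorem 2 with $r=2$ then shows that the exponent in (19) is sharp for every $t$. Under the hypotheses of Theorem 3, no bounded number of stages reaches the rate $1/k$.

### A. Proof of Theorem 3

Let $g=\sqrt\ell$, which has the same gradient directions as $\ell$. In linear coordinates $x=(u,a,\dots)$ and $y=(v,b,\dots)$, consider the values at the given point of

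$$g_u,\qquad g_v,\qquad g_ug_{av}-g_ag_{uv},\qquad g_vg_{bu}-g_bg_{uv}.$$

Each is a polynomial in the four coordinate directions. By hypothesis none of these polynomials is identically zero, so we can choose coordinates that make all four values nonzero.

Put $\rho=g_a/g_u$ and $\tilde\rho=g_b/g_v$. On a small box $\mathcal N$ around the point, the functions $g_u,g_v,\rho_v,\tilde\rho_u$ have fixed signs and are bounded away from zero. Define

$$J=g_v\rho_b-g_b\rho_v,\qquad \tilde J=g_u\tilde\rho_a-g_a\tilde\rho_u .$$

We freeze all coordinates other than $u,a,v,b$. A $t$-stage partition induces a $t$-stage partition on each slice, and the constants below are uniform over the slices of a small box. By (2) and Fubini's theorem, it suffices to bound $\int(g-\bar g)^2$ from below on a box $\mathcal U\times\mathcal V\subset\mathbb R^2\times\mathbb R^2$, for $\bar g$ constant on cells.

The level curves of $g(\cdot,y)$ are graphs $u=u(a)$, and those of $g(x,\cdot)$ are graphs $v=v(b)$. Their slopes are bounded. We take $\mathcal U\times\mathcal V$ so small relative to $\mathcal N$ that all arcs used below stay in $\mathcal N$.

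For $y,y'\in\mathcal V$, let $\Psi(x)=(g(x,y),g(x,y'))$. Along a level curve of $g(\cdot,y)$, let $F(a)=g(x,y')-g(x,y)$. Direct differentiation gives

$$F'=g_u(x,y')\,[\rho(x,y')-\rho(x,y)],\qquad \det D\Psi=g_u(x,y)\,F'. \tag{20}$$

*Case 1: $J$ and $\tilde J$ vanish throughout $\mathcal N$.* Then $\rho(x,\cdot)$ is constant along the level curves of $g(x,\cdot)$. Join $y$ to $y'$ by such a curve followed by a segment in the direction $v$. Cauchy's mean value theorem on that segment gives

$$\rho(x,y')-\rho(x,y)=\gamma\,[g(x,y')-g(x,y)],$$

where $\gamma$ is a value of $\rho_v/g_v$. Thus $\gamma$ has a fixed sign and is bounded away from zero. With (20), this proves (9).

It also shows that $F^2$ is monotone, with nonzero derivative wherever $F\ne0$. So $F$ never takes the same nonzero value twice, and $\Psi$ is one-to-one where its components differ. The same argument applies with $x$ and $y$ exchanged, and $g$ is interpolating with $r=2$. Theorem 1 and $\kappa_t(2)=2+1/s$ give (19).

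*Case 2: one of them, say $J$, is nonzero somewhere in $\mathcal N$.* This is the condition of nonvanishing rotational curvature [21, Ch. XI]. We give a direct proof of the standard rectangle estimate that it implies.

Recenter $\mathcal N$ at an interior point where $J\ne0$. The gradients of $g$ and $\rho$ in $(v,b)$ are linearly independent there. After shrinking $\mathcal N$, their continuity gives $c_1>0$ such that

$$|g(x,y)-g(x,y')|+|\rho(x',y)-\rho(x',y')|\ge2c_1\|y-y'\| \tag{21}$$

for all $x,x',y,y'$ in a slice of $\mathcal N$.

Let $A\times B\subset\mathcal U\times\mathcal V$ be a cell of positive measure, and let $\sigma^2$ be the average of $(g-\bar g)^2$ over it. We claim that

$$|A|\,|B|\le C\sigma^3. \tag{22}$$

Put $\epsilon=10\sigma$. Call a point of the cell *good* if $|g-\bar g|\le\epsilon$ there. At least a fraction $0.99$ of the cell is good. Let $B'$ consist of those $y\in B$ for which at least a fraction $0.9$ of $A\times\{y\}$ is good. Then $|B'|\ge0.9|B|$. Since $|g_u|\ge c$, any such $y$ shows that $|A|\le C\epsilon$.

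By averaging, there is an $x\in A$ for which the set $\{y\in B':(x,y)\text{ is good}\}$ has measure at least $0.8|B|$. Since $|g_v|\geq c$, each line with $b$ constant meets this set in length at most $C\epsilon$. The set therefore contains points $y,y'$ with

$$\|y-y'\|\ge c|B|/\epsilon .$$

If $\|y-y'\|\le2\epsilon/c_1$, then $|B|\le C\epsilon^2$ and (22) follows.

Otherwise, (21) gives $|\rho(x',y)-\rho(x',y')|\ge c_1\|y-y'\|$ for every $x'$. By (20), $\Psi$ is then one-to-one, and its Jacobian has absolute value at least $c\|y-y'\|$. It maps a subset of $A$ of measure at least $0.8|A|$ into a square of side $2\epsilon$. Hence $|A|\,\|y-y'\|\le C\epsilon^2$, and (22) follows again.

Let $w_1,\dots,w_k$ be the cell volumes, whose sum is $|\mathcal U||\mathcal V|$. By (22) and convexity,

$$\int(g-\bar g)^2\ge c\sum_l w_l^{5/3}\ge c\,k^{-2/3}\ge c\,k^{-2s/(2s+1)}. \qquad\square$$

## VII. Case Study: Approaching the Rate $1/k$

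The constant in (19) is independent of $t$, so the bound also applies when the number of stages grows with the size of the tree.

**THEOREM 4:** Under the hypotheses of Theorem 3, suppose that $\Delta_{t_k}(k)=O((\log k)^M/k)$ for some $M>0$ and integers $t_k\ge2$. Then

$$t_k\ge\Big(\frac1M-o(1)\Big)\frac{\log k}{\log\log k}.$$

Conversely, for $P_r$ and all large $k$, some halfspace tree with at most $k$ leaves and at most $\log k/\log\log k$ stages has loss $O((\log k)^{6r+2}/k)$.

### A. Proof of Theorem 4

From (19) we obtain $k^{1/(t_k+1)}=O((\log k)^M)$. Taking logarithms proves the first statement.

For the second, we use an $N$-ary form of interleaved bisection (compare [17]) and count its leaves through an arrangement of halfspaces. Constants depend only on $r$. Fix integers $N\ge2$ and $m\ge1$, and put $\delta_i=N^{-i}$.

The tree has $m$ levels of two stages each. In a cell entering level $i$, let $\mathcal S$ be the set of $\tau\in\delta_i\mathbb Z$ within distance $\delta_i$ of the range of $z$ on that cell. The $x$-stage quantizes $f_x(\sin\tau)$ with step $\delta_i$ for every $\tau\in\mathcal S$. The $y$-stage does the same for $f_y(\sin\tau)$.

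Let $(x,y)$ and $(x',y')$ lie in one resulting cell. Choose $\tau\in\mathcal S$ within $\delta_i$ of $z(x,y)$. By (7), $|R_{x,y}(\tau)|\le\frac32\delta_i$, so $|R_{x',y'}(\tau)|\le\frac72\delta_i$ and $|z(x',y')-\tau|\le7\delta_i$. Thus $z$ varies by at most $8\delta_i$ on each cell after level $i$. By (2), the final loss is $O(\delta_m^2)$.

To count the leaves, group the points $(x,y)$ according to the grid square of side $\delta_m$ that contains $(z,f_x(\sin z))$. There are $O(N^{2m})$ groups. Fix one, and let $(z^*,w^*)$ be the center of its square.

For a point of this group, every $\tau$ used at level $i$ lies within $O(\delta_{i-1})$ of $z^*$. There are $O(N)$ such values of $\tau$. For each of them, $f_x(\sin\tau)$ lies within $O(\delta_{i-1})$ of $w^*$, and $f_y(\sin\tau)$ lies within $O(\delta_{i-1})$ of $z^*-w^*$. So only $O(N)$ thresholds matter for each $\tau$.

Within the group, the leaf is therefore determined by membership in $O(mN^2)$ fixed halfspaces of $\mathbb R^{2r}$. These have $O((mN^2)^{2r})$ membership patterns. Hence the tree has at most

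$$C\,N^{2m}(mN^2)^{2r}$$

leaves, where we may take $C\ge1$.

Choose $N=\lceil\log k\rceil$, and let $m$ be the largest integer for which this bound is at most $k$. For large $k$ we have $m\ge1$, $2m\le\log k/\log\log k$ and $m+1\le N$. Maximality of $m$ gives $\delta_m^2\le CN^{6r+2}/k$. □

## VIII. Consequences for the Oracle Bound

Theorem 2 of [3] bounds the error of the penalized estimate by $\min_T\{\Delta(\pi_T)+2\phi_n(|T|)\}$. The minimum is over the prunings of the grown tree, and the penalty satisfies $\phi_n(k)\ge\sqrt{k\log n/n}$. If all prunings belong to a class $\mathcal F$, then for every sample this oracle bound is at least

$$\mathcal O_n(\mathcal F)=\inf_{\pi\in\mathcal F}\Big\{\Delta(\pi)+\sqrt{|\pi|\log n/n}\Big\}.$$

**COROLLARY 2:** For $P_r$, the following hold.

1. For partitions into axis-parallel boxes, which include the trees grown in [3], $\mathcal O_n\asymp(\log n/n)^{1/(r+2)}$.
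2. For $t$-stage partitions with $t\ge2$ fixed, $\mathcal O_n\asymp(\log n/n)^{2/(\kappa_t(r)+4)}$.
3. For partitions with any number of stages, $\mathcal O_n$ is $n^{-1/3}$ up to logarithmic factors.

For every $P$ as in Theorem 3, the $t$-stage partitions satisfy $\mathcal O_n\ge c(\log n/n)^{2s/(6s+1)}$, where $s=\lfloor t/2\rfloor\ge1$.

*Proof:* The minimum over $k$ of $k^{-2/\kappa}+\sqrt{k\log n/n}$ has order $(\log n/n)^{2/(\kappa+4)}$. Apply Corollary 1 and Theorems 2 to 4. For the lower bound in statement 3, note that (19) gives $\Delta_t(k)\ge c/k$ uniformly in $t$. □

## IX. Concluding Comments

Under the product-bin condition, the shape of the splits and their order both affect the approximation exponent. On $P_r$, axis-parallel cells leave the effective dimension at $2r$, and arbitrary splits in two stages lower it only to $r+1$. Halfspace splits with repeated alternation lower it towards $2$. By (6), it takes $\log_2\log_2 r+O(1)$ stages to bring it below any fixed constant greater than $4$.

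These results concern the approximation error and the oracle bound built from it. They are not minimax bounds over all MI estimators. The lower bounds hold for every partition in the stated classes, and so for every data-driven choice among them. The optimal trees, however, are constructed with knowledge of the density.

Three questions remain open. The first is whether such trees can be grown efficiently from data. The second is whether the logarithmic factor in Theorem 4 can be removed by allowing more stages. The third is to find the exact $t$-stage exponent of an arbitrary analytic density.

## Appendix I: Proof of Proposition 1

For a feasible $\theta$, the $j=0$ term of (3) equals $2$, and the index $i=t$ contributes nothing when $j\ge1$. For $t=2$ the only feasible sequence is $(0,1,1)$, which gives $r+1$.

*Proof of (5).* The increments $\theta_i-\theta_{i-1}$, $1\le i\le t-1$, sum to one. Exactly $s$ of their indices are odd, and at most $s$ are even. So the $j=1$ term of (3) is at least $1/s$. Conversely, give each odd increment the value $1/s$ and each even increment the value $0$. Then every term with $j\ge1$ is at most $1/s$.

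*Upper bound in (6).* Let $\nu_i=2(r/2)^{2^{1-i}}$, so that $\nu_1=r$, $\nu_i\ge2$ and $\nu_i^2=2\nu_{i-1}$. Starting from $\theta_{t-1}=1$, define $\theta_{i-1}=\theta_i/\nu_i$ for $2\le i\le t-1$. For these $i$, comparison with an integral gives

$$\sum_{j\ge1}(\theta_i-j\theta_{i-1})_+\le\frac{\theta_i^2}{2\theta_{i-1}}=\frac{\nu_i\theta_i}{2}=\nu_i\theta_i-\nu_{i-1}\theta_{i-1}.$$

For $i=1$, the sum over $1\le j<r$ is at most $\nu_1\theta_1$. Bounding the maxima with $j\ge1$ by sums and telescoping, we obtain $K(\theta)\le2+\nu_{t-1}$.

*Lower bound in (6).* Put $n_1=r-1$. For $1\le i\le t-2$, let $n_{i+1}$ be the largest nonnegative integer $n$ with $n(n+3)/2\le n_i$. Set $n_t=0$. Every feasible $\theta$ satisfies

$$K(\theta)\ge2+\sum_{i=1}^{t-1}\ \sum_{n_{i+1}<j\le n_i}(\theta_i-j\theta_{i-1}).$$

For $1\le i\le t-2$, the coefficient of $\theta_i$ on the right is at least

$$n_i-n_{i+1}-\tfrac12 n_{i+1}(n_{i+1}+1)\ge0 .$$

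The coefficient of $\theta_{t-1}=1$ is $n_{t-1}$. Hence $\kappa_t(r)\ge2+n_{t-1}$.

For $i\le t-2$, maximality of $n_{i+1}$ gives $(n_{i+1}+1)(n_{i+1}+4)\ge2n_i+2$, and so $(n_{i+1}+3)^2\ge2(n_i+3)$. By induction, $n_i+3\ge\nu_i$ for $i\le t-1$. Therefore $\kappa_t(r)\ge\nu_{t-1}-1$. □

## Appendix II: Proof of Corollary 1

A uniform grid and (2) give the upper bound for both classes.

For boxes, choose an interior point with $z=\pi/2$. By (16), all $2r$ partial derivatives of $g=\sqrt\ell$ are bounded away from zero on a small cube around it. A box of volume $w$ inside this cube has a side of length at least $w^{1/(2r)}$. The variance of $g$ along every segment that crosses the box parallel to that side is at least $c\,w^{1/r}$. By (2) and convexity, the loss is at least $c\sum_l w_l^{1+1/r}\ge c\,k^{-1/r}$.

For product partitions, work on the box where $g$ is interpolating and use the notation of Section IV-A. Regard the partition as having two stages, with $x$ cut first. Then $\beta_1=0$, and $\alpha_1=\alpha_2\ge L$ by (14). Lemma 2 with every $i(j)=1$ gives $I(X;W_2)\ge rL-C$.

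The same partition can be produced with $y$ cut first, so also $I(Y;W_2)\ge rL-C$. By (11), $\log k\ge2rL-C$. Hence $\sigma^2\ge c\,k^{-1/r}$, and (2) completes the proof. □
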